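# MATCHING THE ORACLE UNDER UNKNOWN IGNORABLE CENSORING: ALL BOUNDED LOSSES FOR DENSITIES OF SMOOTHNESS ABOVE 1/2

Claude

*Autonomous unpublished manuscript*

Sharp minimax theory for censored lifetimes compares the statistician with an oracle that knows how the data are censored. Traditionally this is done for one loss and one censoring scheme at a time. This paper does it for all bounded losses and all ignorable schemes at once. The joint density is assumed to be bounded away from zero on a cube and to belong to a known Hölder class with effective smoothness $\beta$. The probability of a complete observation is assumed to be bounded below, and the ignorable mechanism is otherwise arbitrary and unknown. If $\beta>1/2$, then in every decision problem about the density a single randomized rule attains the oracle's minimax risk, with an error that is polynomially small uniformly over mechanisms and losses with values in $[0,1]$. If $\beta\le1/2$, this fails for partly interval censored data. The proof converts the sample, without using the mechanism, into a Gaussian regression with an ancillary design.

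*MSC2020 subject classifications:* Primary 62B15, 62N01; secondary 62C20, 62G07.

*Keywords and phrases:* Coarsening at random, Le Cam deficiency, oracle, sharp minimax, survival analysis.

## 1. Introduction

For directly observed lifetimes, minimax theory has a single unknown, the joint density $f$. Censoring adds a second one, the mechanism that hides a part of the data. A standard approach is to find the minimax risk of an oracle that knows the mechanism, and then to look for a data-driven procedure with the same risk. Many examples can be found in Efromovich (2018).

Efromovich (2022) carries out this program for a pair of lifetimes right censored by an independent pair. Under the mean integrated squared error (MISE), the oracle's sharp constant is attained without knowing the survival function of the censoring variables. The argument uses two special facts: an efficient oracle-estimator is an explicit weighted series, and its weights can be estimated at the parametric rate.

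Neither fact is available in general. For most losses no sharp minimax procedure is known. Further, censoring often depends on what has been observed. A patient may leave a study after the first eye deteriorates, and a test of one device may be stopped after its companion fails. Such mechanisms are still *ignorable*, or coarsened at random, meaning that the likelihood of $f$ does not involve them; see Rubin (1976), Heitjan and Rubin (1991), and Gill, van der Laan and Robins (1997). However, the probability of a complete observation may now be too rough to be estimated uniformly well.

Ignorability implies that Bayes rules do not depend on the mechanism. It does not imply the same for minimax rules, because a least favorable prior does depend on it. Robins and Ritov (1997) showed that without smoothness the oracle can have a decisive advantage. This raises a general question. *When is the oracle's knowledge useless for every decision problem about the density?*

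We show that for Hölder densities bounded away from zero, and mechanisms whose probability of a complete observation is bounded below, effective smoothness $\beta>1/2$ is sufficient (Theorem 4). No regularity of the mechanism is needed. The threshold cannot be lowered in this generality (Theorem 1).

Earlier positive results concern particular targets. Van der Laan (1996) treats efficient estimation of a bivariate survival function. For the mean of an outcome missing at random, smoothness conditions for the parametric rate are studied in Robins et al. (2009) and Liu et al. (2017). For densities under nonmonotone missingness at random, Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) obtain the minimax rate up to logarithmic factors.

Results for all bounded losses belong to Le Cam's equivalence theory; see Nussbaum (1996), Brown and Zhang (1998), Brown et al. (2004), Reiß (2008), and Ray and Schmidt-Hieber (2018). But a Gaussian approximation for each given mechanism does not answer our question, because a map that depends on the mechanism is available only to the oracle. The main task is to construct one map that serves all mechanisms.

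Let us explain the idea. Under an ignorable mechanism the distribution of the scores is unknown, but at the true density their mean is exactly zero. Start with a Gaussian measure and multiply it, one observation at a time, by a factor that is linear in the score. The resulting measures form a martingale under every mechanism, so a draw from the last one is exactly Gaussian. Suitable factors make this draw carry the information about $f$. Given the draw, the data have known likelihood ratios, and rejection sampling extracts an independent sample that depends only on the mechanism.

Linear tilts of this kind come from the stochastic localization of Eldan (2013); see also Chen and Eldan (2022). Eldan, Mikulincer and Zhai (2020) use Brownian motion to localize a given distribution. Here data with an unknown distribution localize a Gaussian one. We also use the triangular factorization of Reiß (2008) and the two-step globalization of Nussbaum (1996).

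Section 2 presents the lower bound. Section 3 converts the data with the help of an oracle that supplies a pilot estimate. Section 4 removes this help and gives the main results. Examples and consequences are in Section 5, and proofs are in Section 6.

Now let us introduce notations. The vector of lifetimes $T$ takes values in $[0,1]^k$. For a function on this cube, $\|h\|$ is the $L_2$-norm and $\|h\|_\infty:=\sup|h|$. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|_{op}$. Two distributions are *within* $x$ if their total variation distance is at most $x$, and KL is the Kullback–Leibler divergence.

Fix $0<c_0<1<Q$ and positive $m_1,\dots,m_k$, and let $\underline m_l$ be the largest integer smaller than $m_l$. The class $\mathcal F$ consists of densities $c_0\le f\le Q$ whose $\underline m_l$th derivative in the $l$th variable is Hölder in that variable with exponent $m_l-\underline m_l$ and constant $Q$, $l=1,\dots,k$. The effective smoothness is
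$$\beta:=(m_1^{-1}+\dots+m_k^{-1})^{-1}.$$

A *scheme* is a standard Borel space of possible observations $o$, together with a known Markov kernel $\nu_o$ to the cube. Set $Ah(o):=\int h\,d\nu_o$. A *mechanism* is a probability measure $\mu$ on observations such that
$$\int Ah\,d\mu=\int h(t)\,dt\quad\text{for all bounded Borel }h.\tag{1.1}$$
We observe a sample $O_1,\dots,O_n$ from
$$P_{f,\mu}(do):=Af(o)\,\mu(do).\tag{1.2}$$
Formula (1.2) is the Bayes formula. Here $\mu$ is the distribution that an observation would have if $T$ were uniform, and $\nu_o$ is the corresponding conditional distribution of $T$. Ignorability means that $\nu_o$ is the same for all mechanisms. For right censoring, interval censoring and missing coordinates, $\nu_o$ is uniform on the set of values of $T$ compatible with $o$.

For $p=1,2,\dots$ divide the $l$th side of the cube into $2^{\lceil p/m_l\rceil}$ equal intervals, closed on the right. The letter $N$ denotes the number of cells in one of these nested partitions, so $N\asymp2^{p/\beta}$. Consider functions that on each cell are polynomials of degree at most $\max_l\underline m_l$ in each variable. Let $\mathcal I_N$ be the $L_2$-projection on them, and let $\mathcal V(N)$ be the subspace of those with zero integral.

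The dimension of $\mathcal V(N)$ is at most $CN$. The operators $\mathcal I_N$ preserve integrals and are uniformly bounded in the supremum norm. Polynomial interpolation on each cell gives, for $f\in\mathcal F$ and $h\in\mathcal V(N)$,
$$\|f-\mathcal I_Nf\|_\infty\le CN^{-\beta},\qquad \|h\|_\infty\le C\max_{t\in\mathcal T_N}|h(t)|\le C N^{1/2}\|h\|,\tag{1.3}$$
where $\mathcal T_N$ is a fixed set of at most $CN$ points. Generic positive constants $c$ and $C$ depend only on $k$, the $m_l$, $c_0$, $Q$ and the number $\epsilon$ below. The following assumption is used throughout.

**Assumption 1.** *The density belongs to $\mathcal F$. For a fixed $\epsilon\in(0,1)$, the mechanism belongs to the set $\mathcal M$ of all mechanisms satisfying*
$$\int(Ah)^2d\mu\ge\epsilon\|h\|^2\quad\text{for all bounded Borel }h.\tag{1.4}$$

Inequality (1.4) holds if the probability $\pi(t)$ of observing $T$ exactly, given $T=t$, is at least $\epsilon$. By (1.1), (1.4) and Jensen's inequality, the Fisher information
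$$B_{f,\mu}(h,h):=\int\frac{(Ah)^2}{Af}\,d\mu$$
lies between $(\epsilon/Q)\|h\|^2$ and $\|h\|^2/c_0$.

## 2. The oracle's risk and a lower bound for the regret

A decision problem consists of a measurable space of actions and a loss $W(f,a)\in[0,1]$ that is measurable in $a$. Both may depend on $n$, and rules $\delta$ may be randomized. The oracle's minimax risk is
$$\mathcal R_n(\mu,W):=\inf_\delta\sup_{f\in\mathcal F}\mathbb E_{f,\mu}W(f,\delta).$$
The statistician must use one rule for all mechanisms, and has the regret
$$\mathcal D_n(W):=\inf_\delta\sup_{\mu\in\mathcal M}\Big[\sup_{f\in\mathcal F}\mathbb E_{f,\mu}W(f,\delta)-\mathcal R_n(\mu,W)\Big].\tag{2.1}$$
A small regret means matching the oracle at each mechanism, not only at the worst one. Local minimax problems are included because $W$ may vanish outside a subset of $\mathcal F$.

**Theorem 1 (Lower bound).** *Let Assumption 1 hold, and consider either of the following settings.*

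*(i) $\beta\le1/2$, and the scheme is partial interval censoring: an observation is either $T$ or a box containing $T$.*

*(ii) $k=2$, $m_2\le1/2$, and the scheme is bivariate right censoring.*

*Then there are testing problems with zero-one losses $W_n$ such that $\liminf_{n\to\infty}\mathcal D_n(W_n)>0$.*

In part (ii), $\mathcal M$ contains all ignorable mechanisms satisfying (1.4). No lower bound is claimed for the smaller family of independent censoring distributions.

## 3. Oracle's conversion of censored data

From now on, except in the proof of Theorem 1, $\beta>1/2$. Smoothness is used only through (1.3), so we replace $\beta$ by $\min(\beta,1)$. We also take $n$ sufficiently large. Set
$$\alpha:=(2\beta-1)/30,\qquad s:=n^\alpha .$$
Let $N_1$ be the smallest $N\ge n^{1/(2\beta+1)}$, and let $N_{j+1}$ be the smallest $N\ge sN_j$. Stop at the first $J$ such that $N_J^\beta\ge s\sqrt n$. Put
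$$\mathcal V_j:=\mathcal V(N_j),\qquad \kappa_j:=s(N_j/n)^{1/2}.$$
Because $N_J\le Cs^3n^{1/(2\beta)}$, we have
$$J\le C,\qquad \kappa_J\le Cs^{-5},\qquad \kappa_1\asymp sN_1^{-\beta},\qquad N_1^{1/2-\beta}\le s^{-5}.\tag{3.1}$$

A *pilot of order $n$* is a pair $(f_0,B)$, where $f_0\in\mathcal F$ and $B$ is an inner product on $\mathcal V_J$. Let $\Pi_j$ be the $B$-orthogonal projection on $\mathcal V_j$. The pilot is *accurate* for $(f,\mu)$ if for all $j\le J$
$$|B(h,h)-B_{f,\mu}(h,h)|\le\kappa_j\|h\|^2,\quad h\in\mathcal V_j,\tag{3.2}$$
$$\|f-f_0\|_\infty\le\kappa_1,\qquad\|\Pi_j\mathcal I_{N_J}(f-f_0)\|_\infty\le\kappa_j.\tag{3.3}$$
In this section an oracle supplies an accurate pilot and nothing else.

Choose a $B$-orthonormal basis $(\varphi_l)$ of $\mathcal V_J$ whose initial segments span $\mathcal V_1,\mathcal V_2,\dots$. This divides a coefficient vector $v$ into blocks $v^1,\dots,v^J$. A block, or a group of blocks such as $v^{>j}$, is padded with zeros when needed. Set
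$$h_v:=\sum_lv_l\varphi_l,\qquad\|v\|_*:=\|h_v\|_\infty/c_0,\qquad X:=(A\varphi_l/Af_0)_l .$$
Then $|v\cdot X(o)|\le\|v\|_*$ for all $o$. The local parameter $u$ is defined by $h_u=\mathcal I_{N_J}(f-f_0)$.

The conversion makes $J$ passes through the sample. Pass $j$ produces a vector $Z^j$ and functions $w_1^j,\dots,w_n^j$ of $o$. Initially $w_i^0=1$. In pass $j$ put $t_j:=n-\lceil s^4N_j\rceil$, and for $i\le t_j$ put
$$\lambda_i:=\frac n{n-i},\qquad a_i:=(\lambda_i-\lambda_{i-1})^{1/2},\qquad\tau_i:=\kappa_j\lambda_i^{1/2}\le s^{-1}.$$
Let $K$ be the constant fixed in (6.4) below. Define $\ell_i$ by $\ell_i(0)=0$, $\ell_i'(0)=1$ and $\ell_i''(x)=-(1+[x]_i)^{-2}$, where $[x]_i$ is $x$ clipped to $[-3K\tau_i,3K\tau_i]$. On this interval $\ell_i(x)=\ln(1+x)$.

Let $M_0$ be the standard normal distribution on the $j$th block, and denote the mean of $M_i$ by $\bar z_i$. For $i=1,\dots,t_j$ set
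$$\xi_i:=\frac{X^j(O_i)}{w_i^{j-1}(O_i)},\quad d_i(z):=a_i(z-\bar z_{i-1}),\quad M_i(dz)\propto e^{\ell_i(d_i(z)\cdot\xi_i)}M_{i-1}(dz).\tag{3.4}$$
Draw $Z^j$ from $M_{t_j}$. Put $b_i(z):=d_i(z)$ if $i\le t_j$ and $\|d_i(z)\|_*\le K\tau_i$, and $b_i(z):=0$ otherwise. Finish the pass by setting
$$w_i^j:=w_i^{j-1}+b_i(Z^j)\cdot X^j.\tag{3.5}$$
The function $w_i^j$ is determined by $Z^1,\dots,Z^j$ and $O_1,\dots,O_{i-1}$, and $|w_i^j-1|\le JK/s\le1/2$.

After the last pass, keep each $O_i$ with probability
$$\frac{c_0}{2\,w_i^J(O_i)\,Af_0(O_i)},\tag{3.6}$$
using independent coins. Let $D$ consist of the first $L$ kept observations, with an arbitrary value if there are fewer than $L$. Set $Z:=(Z^1,\dots,Z^J)$. The construction uses only the data and the pilot.

**Theorem 2 (Oracle's conversion).** *Let Assumption 1 hold, $\beta>1/2$ and $L\le c_0n/4$. Suppose that the pilot is accurate for $(f,\mu)$. Then the distribution of $(Z,D)$ is within $C/s$ of*
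$$\mathcal N(\sqrt n\,u,I)\otimes\mu^L .$$
*Conversely, a Markov kernel that depends only on the pilot and $\mu$ carries $\mathcal N(\sqrt n\,u,I)$ to within $C/s$ of $P_{f,\mu}^n$.*

Thus the sample yields two nearly independent parts: a Gaussian shift that describes the density, and a sample that describes only the mechanism.

## 4. Data-driven conversion and decisions

For a design $D=(o_1,\dots,o_L)$, let $G^n_{f,D}$ be the distribution of
$$Y_i=2\sqrt{Af(o_i)}+(L/n)^{1/2}\varepsilon_i,\qquad i=1,\dots,L,\tag{4.1}$$
with independent standard normal errors. We call $n$ the precision of this regression. Given $D$, the model contains no unknown mechanism. Its Fisher information per unit of precision is
$$B_{f,D}(h,h):=L^{-1}\sum_{i=1}^L\frac{(Ah(o_i))^2}{Af(o_i)}.$$
The design is *good* for $\mu$ if for all $f\in\mathcal F$, $N\le L$ and $h\in\mathcal V(N)$
$$|B_{f,D}(h,h)-B_{f,\mu}(h,h)|\le(\ln L)^3(N/L)^{1/2}\|h\|^2.\tag{4.2}$$
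If $L\ge n/s$, then on $\mathcal V_j$ the right side is $o(\kappa_j)\|h\|^2$. The next three lemmas suppose Assumption 1 and $\beta>1/2$.

**Lemma 1.** *For all large $L$, a sample of size $L$ from $\mu$ is good for $\mu$ with probability at least $1-1/L$.*

**Lemma 2.** *Let the pilot be accurate, and let $D$ be a good design of size $L\ge n/s$. There are Markov kernels, depending only on the pilot and $D$, that carry each of $\mathcal N(\sqrt n\,u,I)$ and $G^n_{f,D}$ to within $C/s$ of the other.*

**Lemma 3.** *Let $n'\ge n/\ln n$. A randomized pilot of order $n$, accurate with probability at least $1-Cn^{-c}$, can be computed without knowing $\mu$ from either (a) $n'$ censored observations, or (b) a regression with precision $n'$ on a good design of size at least $n/s$.*

**Theorem 3 (Data-driven conversion).** *Let Assumption 1 hold, $\beta>1/2$ and $L=\lceil n/\ln n\rceil$.*

*(a) There is one Markov kernel that, for every $f\in\mathcal F$ and $\mu\in\mathcal M$, carries $P^n_{f,\mu}$ to within $Cn^{-c}$ of the distribution $\mu^L(dD)\,G^n_{f,D}(dY)$.*

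*(b) For every $\mu\in\mathcal M$ and every design $D$ of size $L$ that is good for $\mu$, there is a Markov kernel that, for every $f\in\mathcal F$, carries $G^n_{f,D}$ to within $Cn^{-c}$ of $P^n_{f,\mu}$.*

Part (a) says that the statistician can produce the regression. Part (b) says that, conditionally on its design, the regression is as informative about $f$ as the oracle's data. The proposed rule is therefore to convert the sample and apply a nearly minimax rule for the realized design.

**Theorem 4 (Matching the oracle).** *Let Assumption 1 hold and $\beta>1/2$. Then for every scheme, every action space and every loss $W$ with values in $[0,1]$,*
$$\mathcal D_n(W)\le Cn^{-c}.\tag{4.3}$$
*The constants do not depend on the scheme, the action space or the loss.*

**Remark 1.** The rule is randomized and depends on $W$ and $\mathcal F$. It adapts to the mechanism but not to the smoothness, and it is not proposed as a practical algorithm.

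## 5. Examples and consequences

Suppose that $(T_1,T_2)$ is right censored by $(R_1,R_2)$, and let $(x,y)$ be the observed minima. According to whether neither lifetime, only the second, only the first, or both are censored, $Af$ equals
$$f(x,y),\qquad\frac{\int_y^1f(x,t)\,dt}{1-y},\qquad\frac{\int_x^1f(t,y)\,dt}{1-x},\qquad\frac{\int_x^1\int_y^1f}{(1-x)(1-y)}.$$
Under independent censoring, (1.4) holds for every distribution with $\mathbb P(R_1\ge1,R_2\ge1)\ge\epsilon$, including discrete and singular ones. The theory also covers ignorable dependent censoring, partial interval censoring and nonmonotone missingness at random, in any dimension, provided that $\pi\ge\epsilon$.

Unbounded lifetimes under independent censoring are covered when follow-up is stopped at a fixed horizon. Rescale the horizon to $1/2$. For each coordinate still at risk after that time, record an independent uniform value from $(1/2,1]$ as uncensored. Suppose that the resulting density is Hölder and bounded away from zero on each of the four quadrants, and that $\mathbb P(R_1>1/2,R_2>1/2)\ge\epsilon$. Then (1.3) and (1.4) hold, and Theorems 2–4 apply without change.

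Theorem 4 also transfers sharp constants for unbounded losses. Let $\rho\le\|\cdot\|_\infty$ be a seminorm on continuous functions, such as an $L_p$-norm or the absolute value at a point. For classes $\mathcal F_n\subset\mathcal F$, let $R_{q,n}(\mu)$ be the oracle's minimax risk over $\mathcal F_n$ for the loss $\rho^2(\hat f-f)$, continuous estimates and sample size $q$.

**Corollary 1 (Sharp constants).** *Let the assumptions of Theorem 4 hold and $\mathcal M'\subset\mathcal M$. Suppose that for some $\theta>0$ we have $R_{q,n}(\mu)=n^{-\theta+o(1)}$ uniformly over $\mathcal M'$, both for $q=n$ and for $q=\lfloor n/\ln^2n\rfloor$. Then an estimator that does not use $\mu$ satisfies, uniformly over $\mathcal M'$,*
$$\sup_{f\in\mathcal F_n}\mathbb E_{f,\mu}\,\rho^2(\hat f-f)\le(1+o(1))R_{n,n}(\mu).$$

For the $L_2$-norm this is a conclusion of the type obtained in Efromovich (2022), now without independence of the censoring. That paper also evaluates the constant and adapts to smoothness, which Corollary 1 does not do.

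The next consequence concerns linear functionals $\int\psi f$, such as joint survival probabilities. For a bounded $\psi$ that is not almost everywhere constant, the oracle's information bound is
$$\sigma^2:=\sup\Big\{\Big(\int\psi h\Big)^2\Big/B_{f,\mu}(h,h):\ h\text{ bounded},\ \int h=0,\ \|h\|>0\Big\}.$$

**Corollary 2 (Efficiency).** *Under the assumptions of Theorem 4 there is one randomized estimator $\tilde f$ such that, uniformly over $f$, $\mu$, $\psi$ and $x\ge0$,*
$$\mathbb P_{f,\mu}\Big(\sqrt n\,\Big|\int\psi(\tilde f-f)\Big|>x\sigma\Big)\le\mathbb P(|\mathcal N(0,1)|>x)+o(1).$$

## 6. Proofs

We use two known tools. The first is the matrix Freedman inequality of Tropp (2011). Let $S$ be a sum of symmetric $d\times d$ martingale differences with norms at most $R$. Suppose that the sum of their conditional second moments has norm at most $V$. Then
$$\mathbb P(\|S\|_{op}\ge x)\le2d\exp\{-x^2/(2V+2Rx/3)\}.\tag{6.1}$$

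The second concerns probability measures $M\propto e^{-U}$ and $\tilde M\propto e^{-\tilde U}$ on a Euclidean space, with $\nabla^2U\succeq(\lambda/2)I$ and $|\nabla U-\nabla\tilde U|\le H$. If $\bar z$ is the mean of $M$, then
$$\mathrm{KL}(\tilde M\|M)\le\frac{H^2}{\lambda},\quad\mathcal W_2(\tilde M,M)\le\frac{2H}\lambda,\quad M(|y\cdot(z-\bar z)|>x)\le2e^{-\lambda x^2/(4|y|^2)}.\tag{6.2}$$
Here $\mathcal W_2$ is the quadratic Wasserstein distance. These bounds follow from the Bakry–Émery logarithmic Sobolev inequality, the transportation inequality and Herbst's argument; see Otto and Villani (2000) and Bakry, Gentil and Ledoux (2014).

**Proof of Theorem 1.** As in Robins and Ritov (1997) and Robins et al. (2009), we correlate perturbations of the density and the mechanism. Fix a small $t>0$ and take $N$ with $t\le n/N\le Ct$. In case (i) use the partition from the Introduction. In case (ii) the cells are $N$ equal horizontal strips.

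Let $\phi\ne0$ be smooth and compactly supported in the open cube, with $|\phi|\le1$ and zero integral in the first variable. Let $\phi_l$ be its affine copy on the $l$th cell, and set $\Phi:=\sum_l\phi_l$ and $a:=a_0N^{-1/2}$. For a small fixed $a_0$ and large $n$, the assumed bound on smoothness implies that
$$f_\gamma:=1+a\sum_l\gamma_l\phi_l\in\mathcal F\quad\text{whenever }\max_l|\gamma_l|\le1.$$

For $\pi\in\{\epsilon,1\}^N$, a value of $T$ in cell $l$ is observed exactly with probability $\pi_l$. Otherwise, in case (i) the cell is reported, and in case (ii) $T_2$ is observed while $T_1$ is censored at zero. These mechanisms satisfy (1.1) and (1.4).

Test the hypothesis $f=1$ against $\int\Phi f\ge c_1a$, where $c_1:=(1-\epsilon)\int\phi^2/4$. The loss is zero for all other densities. The oracle sums $\Phi(T)/\pi(T)$ over exact observations and rejects if the sum exceeds $nc_1a/2$. The contribution of one observation is bounded, has mean $\int\Phi f$, and has variance between $c$ and $C$. Since $na^2\asymp t$, the Berry–Esseen theorem shows that the oracle's risk is at most $1/2-c\sqrt t+o(1)$, uniformly in $\pi$.

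Now let the $\pi_l$ be independent and uniform on $\{\epsilon,1\}$. Under the first mixture take $f=1$. Under the second take $f=f_\gamma$, with $\gamma_l=1$ if $\pi_l=\epsilon$ and $\gamma_l=-\epsilon$ if $\pi_l=1$. Because $\mathbb E\gamma_l=(1-\epsilon)/2$, this density belongs to the alternative with probability tending to one.

Under both mixtures the cell labels of the observations are uniform and independent of $\pi$. Given the labels, different cells are independent. A cell with one observation has the same distribution under both mixtures, because $\mathbb E\pi_l\gamma_l=0$. By convexity, a cell with $q\ge2$ observations contributes at most $qa^2$ to the KL divergence. The total divergence is therefore at most $a^2n^2/N\le Ct^2$.

By Pinsker's inequality, every rule has risk at least $1/2-Ct-o(1)$ at some $(f,\pi)$. Its regret is at least $c\sqrt t-Ct-o(1)$, and a sufficiently small $t$ completes the proof. ∎

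**Proof of Theorem 2.** Set $\mu_0:=P_{f_0,\mu}$. By (3.2), $|v|\asymp\|h_v\|$. Relations (1.1), (1.3), (3.2) and (3.3) give
$$\int X\,d\mu_0=0,\qquad|X^j|^2\le CN_j,\qquad\Big\|\int X^{\le j}(X^{\le j})^\top d\mu_0-I\Big\|_{op}\le C\kappa_j.\tag{6.3}$$
By (3.3), $\|u\|_*\le C\kappa_1$ and $\|u^{\le j}\|_*\le\kappa_j/c_0$. Hence we can fix $K$ so that
$$\max(\|u^j\|_*,\|u^{>j}\|_*)\le K\kappa_j/4.\tag{6.4}$$
Further, $|u|\le CsN_1^{-\beta}$. For $j\ge2$, $|u^{\ge j}|$ is the $B$-distance from $h_u$ to $\mathcal V_{j-1}$, which is at most $CN_{j-1}^{-\beta}\le CsN_j^{-\beta}$. Together with (3.1), this yields the key bound
$$\sqrt n\,\kappa_j|u^{\ge j}|\le Cs^2N_j^{1/2-\beta}\le Cs^{-3}.\tag{6.5}$$

For $j=0,\dots,J$ define a distribution $\mathbb Q_j$ as follows. The vectors $Z^l\sim\mathcal N(\sqrt n\,u^l,I)$, $l\le j$, are independent. Given them and the earlier observations, $O_i$ has the $\mu_0$-density
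$$w_i^j+u^{>j}\cdot X.$$
This function is positive, and it integrates to one by (6.3). The $\mu_0$-density of $P_{f,\mu}$ differs from $1+u\cdot X$ by at most $CN_J^{-\beta}\le C/(s\sqrt n)$. Thus $P^n_{f,\mu}$ is within $C/s$ of $\mathbb Q_0$.

We will show that pass $j$ carries $\mathbb Q_{j-1}$ to within $C/s$ of $\mathbb Q_j$. Condition on $Z^1,\dots,Z^{j-1}$, and let $\mathbb P$ be the conditional distribution of the data under $\mathbb Q_{j-1}$. All bounds below are uniform in the conditioning values. Write $t:=t_j$, $v:=u^j$, $w_i:=w_i^{j-1}$ and
$$g_i:=\frac{u^{>j}\cdot X(O_i)}{w_i(O_i)},\qquad p_i:=1+v\cdot\xi_i+g_i.$$
Under $\mathbb P$ the conditional $\mu_0$-density of $O_i$ is $w_ip_i$. For $i\le t$, both $w_i$ and $p_i$ are $1+O(\tau_i)$ uniformly. We also have
$$a_i^2=\frac{\lambda_i\lambda_{i-1}}n\le\frac{\lambda_i}{n-i},\qquad\tau_i^2=\frac{s^2N_j}{n-i},\qquad|\ell_i''+1|\le C\tau_i,\qquad\ell_i\le1.$$

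*Step 1: a good event.* Let $\mathcal G_i$ be the event that for all $l\le i$
$$\Big\|I+\sum_{r\le l}a_r^2\xi_r\xi_r^\top-\lambda_lI\Big\|_{op}\le C\tau_l\lambda_l,\quad\Big|\sum_{r\le l}a_r\xi_rg_r\Big|\le\frac{\lambda_l^{1/2}}{s^2},\quad\sum_{r\le l}\tau_r^2g_r^2\le s^{-4},\tag{6.6}$$
with a sufficiently large $C$. We check that $\mathbb P(\mathcal G_t)\ge1-C/s$.

The conditional mean of $\xi_r\xi_r^\top$ is $I+O(\tau_r)$ in operator norm, and $1+\sum_{r\le l}a_r^2=\lambda_l$. Apply (6.1) to the centered sum with
$$R=C\lambda_l\tau_l^2/s^2,\qquad V=C\lambda_l^2\tau_l^2/s^2,\qquad x=\tau_l\lambda_l.$$
The first inequality in (6.6) then fails for some $l$ with probability at most $Cn^2e^{-cs^2}$.

By (6.3), the Cauchy–Schwarz inequality and (6.5), the conditional mean of $\xi_rg_r$ has norm at most
$$C\sum_{j'>j}\kappa_{j'}|u^{j'}|+C\tau_r|u^{>j}|\le Cs^{-3}(\lambda_r/n)^{1/2}.$$
Because $a_r(\lambda_r/n)^{1/2}\le\sqrt n(n-r)^{-3/2}$, the predictable part of the second sum is at most $Cs^{-3}\lambda_l^{1/2}$. Its martingale part has second moment at most $C\lambda_lN_j|u^{>j}|^2\le C\lambda_ls^{-8}$. Doob's inequality on the $O(\ln n)$ dyadic ranges of $\lambda_l$ bounds the failure probability by $Cs^{-4}\ln n$.

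The third sum has expectation at most $Cn\kappa_j^2|u^{>j}|^2\ln n\le Cs^{-6}\ln n$. Markov's inequality completes the step.

*Step 2: an auxiliary measure.* Define
$$\tilde M_0:=\mathcal N(\sqrt n\,v,I),\qquad\tilde M_i(dz):=\zeta_i^{-1}e^{\ell_i(d_i(z)\cdot\xi_i+g_i)}\tilde M_{i-1}(dz).$$
Here $d_i$ is still given by (3.4), and $\zeta_i$ is the normalizing constant. Let $\tilde z_i$ be the mean of $\tilde M_i$. Let $U_i$ and $\tilde U_i$ be the negative log-densities of $M_i$ and $\tilde M_i$.

On $\mathcal G_i$ both Hessians equal $\lambda_i(I+O(\tau_i))$ at every $z$. Further,
$$\nabla U_i-\nabla\tilde U_i=\sqrt n\,v+e_i(z),\qquad e_i(z):=\sum_{l\le i}a_l\xi_l\big[\ell_l'(d_l\cdot\xi_l+g_l)-\ell_l'(d_l\cdot\xi_l)\big].$$
The bracket is $-g_l+O(\tau_l|g_l|)$. The matrix with columns $a_l\xi_l$ has norm at most $C\lambda_i^{1/2}$. Hence (6.6) gives $\sup_z|e_i(z)|\le Cs^{-2}\lambda_i^{1/2}$, and (6.2) applies with
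$$\lambda=\lambda_i,\qquad H=\sqrt n|v|+Cs^{-2}\lambda_i^{1/2}.\tag{6.7}$$

Integration by parts yields
$$\int\nabla U_i\,d\tilde M_i-\int\nabla U_i\,dM_i=\sqrt n\,v+\int e_i\,d\tilde M_i.$$
By the bound on the Hessian, the left side differs from $\lambda_i(\tilde z_i-\bar z_i)$ by at most $C\tau_i\lambda_i\mathcal W_2(\tilde M_i,M_i)\le C\tau_iH$. Using (6.5), we get
$$|\lambda_i(\tilde z_i-\bar z_i)-\sqrt n\,v|\le Cs^{-2}\lambda_i^{1/2}.$$
Set $\tilde d_i:=\int d_i\,d\tilde M_{i-1}=a_i(\tilde z_{i-1}-\bar z_{i-1})$. Since $\sqrt n\,a_i/\lambda_{i-1}=1+O(1/(n-i))$ and $|v|\le Cs^{-3}$, it follows that
$$|\tilde d_i-v|\le Cs^{-2}(n-i)^{-1/2}\quad\text{on }\mathcal G_{i-1}.\tag{6.8}$$

*Step 3: the normalizing constants.* Let $E_i:=\{z:\|d_i(z)\|_*>K\tau_i\}$, a set determined by $O_1,\dots,O_{i-1}$. Work on $\mathcal G_{i-1}$. By (1.3), (6.4) and (6.8), $\|\tilde d_i\|_*\le K\tau_i/2$.

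Under $\tilde M_{i-1}$, the value of $h_{d_i(z)-\tilde d_i}$ at any point is centered. By (6.2) it is sub-Gaussian with variance parameter at most $CN_ja_i^2/\lambda_{i-1}=C\tau_i^2/s^2$. A union bound over $\mathcal T_{N_j}$ gives
$$\tilde M_{i-1}(E_i)\le\omega:=Cne^{-cs^2}.\tag{6.9}$$
Outside $E_i$ we have $|d_i\cdot\xi_i+g_i|\le3K\tau_i$, and therefore
$$e^{\ell_i(d_i\cdot\xi_i+g_i)}=1+d_i\cdot\xi_i+g_i.\tag{6.10}$$
Using $\ell_i\le1$ and the Cauchy–Schwarz inequality on $E_i$, we conclude that
$$\frac{\zeta_i}{p_i}=1+\chi_i+O(\omega^{1/2}),\qquad\chi_i:=\frac{(\tilde d_i-v)\cdot\xi_i}{p_i}.$$

The conditional mean of $\chi_i$ under $\mathbb P$ is $(\tilde d_i-v)\cdot\int X^jd\mu_0=0$. Thus $\chi_iI(\mathcal G_{i-1})$ are martingale differences. They are bounded by $C/s$, and by (6.8) the sum of their variances is at most $Cs^{-4}\ln n$. Set $\Lambda_i:=\prod_{l\le i}\zeta_l/p_l$. Taking logarithms and using the Chebyshev and Markov inequalities, we get
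$$\mathbb P\big(\mathcal G_t\cap\{|\Lambda_t-1|\le C/s\}\big)\ge1-C/s.\tag{6.11}$$
Successive conditioning also gives
$$\mathbb E\{I(\mathcal G_i)\Lambda_i\}\le(1+C\omega^{1/2})^n\le2.\tag{6.12}$$

*Step 4: comparison of the joint distributions.* On pairs consisting of $z$ and the data, consider
$$\tilde{\mathbb Q}:=\prod_{i\le t}\frac{e^{\ell_i(d_i(z)\cdot\xi_i+g_i)}}{p_i}\,\tilde M_0(dz)\,d\mathbb P=\Lambda_t\tilde M_t(dz)\,d\mathbb P,$$
$$\mathbb Q':=\prod_{i\le t}\frac{1+b_i(z)\cdot\xi_i+g_i}{p_i}\,\tilde M_0(dz)\,d\mathbb P.$$
The second is a probability measure. By (6.10), the two measures agree on $\Omega:=\{z\notin E_i\text{ for all }i\le t\}$.

Split $\Omega^c$ according to the last index $l$ with $z\in E_l$. For $i>l$, the $i$th factor of $\tilde{\mathbb Q}$ multiplied by $I(z\notin E_i)$ has conditional $\mathbb P$-mean at most one. The $l$th factor is bounded by $C$. Hence (6.9) and (6.12) give
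$$\tilde{\mathbb Q}(\mathcal G_t\cap\Omega^c)\le C\sum_{l\le t}\mathbb E\{I(\mathcal G_{l-1})\Lambda_{l-1}\tilde M_{l-1}(E_l)\}\le Cn\omega.$$
Combine this with (6.11). The probability measure $\tilde M_t(dz)\,d\mathbb P$ gives mass at least $1-C/s$ to a set on which it is at most $(1+C/s)\mathbb Q'$. It is therefore within $C/s$ of $\mathbb Q'$.

Two replacements remain. By (6.5), $(n-t)|v|^2\le Cs^{-4}$. Thus (6.2) and (6.7) give $\mathrm{KL}(\tilde M_t\|M_t)\le Cs^{-4}$ on $\mathcal G_t$, so $\tilde M_t$ may be replaced by $M_t$. Next, $\mathbb Q'$ differs from the conditional version of $\mathbb Q_j$ only by the term $v\cdot X^j$ in the densities of the last $n-t$ observations. Their KL divergence is at most $C(n-t)|v|^2\le Cs^{-4}$. Pinsker's inequality proves the claim about pass $j$.

*Step 5: conclusion.* Since $J\le C$, the joint distribution of $Z$ and the data is within $C/s$ of $\mathbb Q_J$. Under $\mathbb Q_J$, $Z\sim\mathcal N(\sqrt n\,u,I)$, and the conditional distribution of $O_i$ is $w_i^JAf_0\,d\mu$. These conditional distributions do not involve $f$, and they define the converse kernel.

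By (3.6), given $Z$ and the past, $O_i$ is kept with probability $c_0/2$, and a kept value has distribution $\mu$. Hence the kept values are a sample from $\mu$ independent of $Z$. Their number is binomial, and it is smaller than $c_0n/4$ with probability at most $e^{-cn}$. ∎

**Proof of Lemma 1.** By (1.3) and a volume bound, $\mathcal F$ has $\eta$-nets in the supremum norm with log-cardinality at most
$$C\eta^{-1/\beta}\ln(C/\eta)\le C\eta^{-2},\qquad0<\eta\le1.\tag{6.13}$$
Fix $N\le L$. Let $\Psi$ be the vector obtained by applying $A$ to an $L_2$-orthonormal basis of $\mathcal V(N)$. Then $|\Psi|^2\le CN$ and $\int\Psi\Psi^\top d\mu\preceq I$.

For a bounded function $g$, let $\Delta(g)$ be the operator norm of the difference between the sample mean and the expectation of $g\Psi\Psi^\top$. By (6.1), with probability at least $1-CNe^{-x}$,
$$\Delta(g)\le C\|g\|_\infty\big[(Nx/L)^{1/2}+Nx/L\big].$$

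Let $f_{(l)}$ be a point nearest to $f$ in the $2^{-l}$-net. Let $l_*$ be the first $l\ge0$ with $2^{-l}\le(N/L)^{1/2}$. For $1\le l\le l_*$, apply the bound with $x=C4^l\ln L$ to all possible differences $g=1/Af_{(l)}-1/Af_{(l-1)}$. They satisfy $\|g\|_\infty\le C2^{-l}$. For $l=0$, apply it to $g=1$ and to all $1/Af_{(0)}$.

By (6.13), with probability at least $1-1/L$, all these $\Delta(g)$ are at most $C(N/L)^{1/2}\ln L$, simultaneously for all $N$. The remainder $g=1/Af-1/Af_{(l_*)}$ obeys the same bound, because $\Delta(g)\le\|g\|_\infty(2+\Delta(1))$. Summing $O(\ln L)$ terms proves (4.2). ∎

**Proof of Lemma 2.** Set $Y_i':=(n/L)^{1/2}(Y_i-2\sqrt{Af_0(o_i)})$. Let $H$ be the matrix with entries $A\varphi_l(o_i)/\sqrt{L\,Af_0(o_i)}$. The vector $Y'$ has identity covariance. By Taylor's formula and (3.1), its mean differs from $\sqrt n\,Hu$ by at most $C\sqrt n(\kappa_1^2+N_J^{-\beta})\le C/s$.

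The matrix of $B_{f_0,D}$ is $H^\top H=:I+E$. By (3.2), (3.3) and (4.2), the corner of $E$ formed by the first $j$ blocks has norm at most $C\kappa_j$. Factor $I+E=\Gamma^\top\Gamma$ with a block upper triangular $\Gamma$, using the recursion
$$\Gamma_{\le j}=\begin{pmatrix}\Gamma_{<j}&S_j\\0&(I+E_{jj}-S_j^\top S_j)^{1/2}\end{pmatrix},\qquad S_j:=(\Gamma_{<j}^\top)^{-1}E_{<j,j}.$$
Since $J\le C$, induction gives $\|\Gamma_{\le j}-I\|_{op}\le C\kappa_j$. The matrix $\Xi:=H\Gamma^{-1}$ has orthonormal columns, and (6.5) yields
$$\sqrt n\,|Hu-\Xi u|=\sqrt n\,|\Gamma u-u|\le C\sqrt n\sum_j\kappa_j|u^j|\le Cs^{-3}.$$
The required kernels are $Z=\Xi^\top Y'$ and $Y'=\Xi Z+(I-\Xi\Xi^\top)\varepsilon$, where $\varepsilon$ is an independent standard normal vector. ∎

**Proof of Lemma 3.** We construct a crude pilot and improve it a bounded number of times. We may take $n'=\lceil n/\ln n\rceil$. Auxiliary Gaussian noise splits a regression into independent regressions on the same design whose precisions add up to the original one. Thus fresh data are available in both cases. Whenever a computed form is not positive definite, we replace it by the $L_2$ inner product.

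*The crude pilot.* Use data of size, or precision, $r:=\lfloor n'/3\rfloor$. Let $f_0$ maximize the likelihood over an $\eta$-net with $\eta:=n^{-1/4}$. By (1.2), this does not require $\mu$. Let $\mathcal L(f')$ be the log-likelihood ratio of $f'$ to $f$.

At a net point nearest to $f$, both $-\mathbb E\mathcal L$ and $\operatorname{Var}\mathcal L$ are at most $Cr\eta^2$. For every $f'\in\mathcal F$, the Hellinger affinity satisfies
$$\mathbb Ee^{\mathcal L(f')/2}\le\exp\{-cr\|f-f'\|^2+Cr\eta^2\}.$$
In case (a) this follows from (1.4). In case (b) we also use (1.3) and (4.2) with $N\asymp\sqrt n$.

By (6.13), the net has log-cardinality $o(r\eta^2)$. The Chebyshev and Markov inequalities and a union bound give $\|f_0-f\|\le C\eta$ with probability at least $1-Cn^{-c}$. Then (1.3) with $N\asymp n^{1/4}$ gives $\|f_0-f\|_\infty\le Cn^{-1/8}$.

Consider the order $q_0:=\lceil n^{1/8}\rceil$. Its spaces have dimension at most $Cq_0$, and its tolerances satisfy $\kappa_j\ge N_j^{1/2}n^{-1/16}$. In case (a), let $B(h,h)$ be the sample mean of $(Ah/Af_0)^2$ over $r$ fresh observations. Its bias relative to $B_{f,\mu}$ is $O(n^{-1/8})$, and its mean squared fluctuation in the Frobenius norm is at most $Cq_0^2/r$. In case (b), take $B:=B_{f_0,D}$.

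In both cases (3.2) holds with probability at least $1-Cn^{-c}$. Then (3.3) follows from (1.3), because the projections $\Pi_j$ are bounded in $L_2$.

*The improvement.* Suppose that we have an accurate pilot of order $q\ge q_0$, and let $q<q'\le\min(n,q^{1+\alpha/2})$. Use fresh data of size, or precision, $q$. Theorem 2 and Lemma 1 in case (a), and Lemma 2 in case (b), provide a vector $Z$ and a design $D$ of size at least $(q')^{1-\alpha}$. At the cost of probability $Cq^{-\alpha}$, we may assume that $D$ is good and that, given $D$, $Z\sim\mathcal N(\sqrt q\,u,I)$.

For an independent standard normal vector $\varepsilon$ put $\tilde f_\pm:=f_0+q^{-1/2}h_{Z\pm\varepsilon}$. These two functions are independent. Each $\tilde f_\pm-f$ is the sum of a deterministic function bounded by $Cq^{-1/2}$ and a centered Gaussian function with covariance operator at most $C/q$. Let $\Pi$ be a linear map into $\mathcal V(N)$, $N\le q'$, with bounded $L_2$-norm and independent of $\tilde f_\pm$. By (1.3), with probability at least $1-1/q$,
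$$\|\Pi(\tilde f_\pm-f)\|_\infty\le C(N/q)^{1/2}\ln q.\tag{6.14}$$

From now on use the spaces and tolerances of order $q'$. For $N=N_j$, the right side of (6.14) is $o(\kappa_j)$. The following minimizations are over a fixed finite $n^{-1}$-net of $\mathcal F$.

Let $f_1$ minimize $\|\mathcal I_{N_1}(\tilde f_+-f_1)\|_\infty$. By (6.14), (1.3) and (3.1), $\|f_1-f\|_\infty=o(\kappa_1)$. Hence the new form $B:=B_{f_1,D}$ satisfies (3.2). Its projections $\Pi_j$ are independent of $\tilde f_-$.

Take as the new density a minimizer over $f'$ of
$$\kappa_1^{-1}\|\mathcal I_{N_1}(\tilde f_--f')\|_\infty+\sum_{j\le J}\kappa_j^{-1}\|\Pi_j\mathcal I_{N_J}(\tilde f_--f')\|_\infty.$$
By (6.14), this criterion is $o(1)$ at $f$ and at a nearest net point. The triangle inequality and (1.3) give (3.3). We have obtained an accurate pilot of order $q'$.

A bounded number of improvements leads from $q_0$ to $n$, and all intermediate orders may be taken at most $n^{1-\alpha/4}$. They use $o(n')$ data and fail with total probability at most $Cn^{-c}$. ∎

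**Proof of Theorem 3.** (a) Split the sample into parts of sizes $n_1:=\lfloor n/2\rfloor$ and $n_2:=n-n_1$. Compute a pilot of order $n_2$ from the first part. Apply Theorem 2 and then Lemma 2 to the second part. This produces a design $D$ of size $L$ and responses $Y^{(2)}$.

Condition on any first part that gives an accurate pilot. By Lemma 1, the distribution of $(D,Y^{(2)})$ is then within $Cn^{-c}$ of $\mu^L(dD)\,G^{n_2}_{f,D}$. This target does not depend on the pilot. Hence, up to $Cn^{-c}$, the pair $(D,Y^{(2)})$ has the target distribution and is independent of the first part.

Discard the pilot, and compute a new one of order $n_1$ from $(D,Y^{(2)})$ by Lemma 3(b). Apply Theorem 2 to the first part, retaining only $Z$. Then apply Lemma 2 with the existing design $D$. Up to $Cn^{-c}$, the resulting $Y^{(1)}$ has distribution $G^{n_1}_{f,D}$ given $(D,Y^{(2)})$. Output $D$ and $(n_1Y^{(1)}+n_2Y^{(2)})/n$. None of these operations uses $\mu$.

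(b) Split the regression into independent $Y^{(1)}$ and $Y^{(2)}$ with precisions $n_1$ and $n_2$. Compute a pilot from $Y^{(1)}$. Lemma 2 and the converse part of Theorem 2 turn $Y^{(2)}$ into $n_2$ observations. Up to $Cn^{-c}$, they are a sample from $P_{f,\mu}$ independent of $Y^{(1)}$. Compute a new pilot from this sample, and convert $Y^{(1)}$ in the same way. ∎

**Proof of Theorem 4.** Let $r(D)$ be the minimax risk for the loss $W$ in the experiment $(G^n_{f,D})_{f\in\mathcal F}$. If $D$ is good for $\mu$, then Theorem 3(b) allows any rule of the oracle to be used in this experiment. Therefore
$$r(D)\le\mathcal R_n(\mu,W)+Cn^{-c}.\tag{6.15}$$

To choose nearly minimax rules measurably, classify designs by the values $Af'(o_i)$ rounded to multiples of $1/n$, where $f'$ runs over a finite $n^{-1}$-net. There are finitely many measurable classes. Within a class, the distributions $G^n_{f,D}$ are within $Cn^{-1/2}$ of one another, uniformly in $f$. Choose a nearly minimax rule for one design in each class. This defines a rule $\delta_D(Y)$ with maximal conditional risk at most $r(D)+Cn^{-1/2}$.

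Apply this rule to the output of the kernel in Theorem 3(a). For every $f$ and $\mu$, its risk is at most $\mathcal R_n(\mu,W)+Cn^{-c}$ by (6.15) and Lemma 1. ∎

**Proof of Corollary 1.** The losses below are set to zero outside $\mathcal F_n$. Put $q:=\lfloor n/\ln^2n\rfloor$ and $r^2:=180\sup_{\mathcal M'}R_{q,n}(\mu)=n^{-\theta+o(1)}$. Apply Markov's inequality and Theorem 4 with the loss $I(\rho(a-f)>r/3)$. We get an estimator, based on $q$ observations, whose error exceeds $r/3$ with probability at most $1/10$.

Compute it on $\lfloor\ln^2n\rfloor$ disjoint subsamples. Let $\check f$ be one of these estimates that is within $2r/3$ of more than half of them, or zero if there is none. Then $\rho(\check f-f)\le r$ outside an event of probability $e^{-c\ln^2n}$.

Theorem 4, applied to the whole sample, also gives $\bar f$ such that
$$\mathbb E\min\{\rho^2(\bar f-f),9r^2\}\le R_{n,n}(\mu)+Cr^2n^{-c}=(1+o(1))R_{n,n}(\mu).$$
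Use $\bar f$ if $\rho(\bar f-\check f)\le2r$, and $\check f$ otherwise. When $\rho(\check f-f)\le r$, the resulting loss is at most the truncated loss of $\bar f$. Finally, replace the estimate by zero if its seminorm exceeds $Q+1$. This affects only the exceptional event, whose contribution is then at most $Ce^{-c\ln^2n}$. ∎

**Proof of Corollary 2.** Use $\lceil n/\ln n\rceil$ observations for a pilot, and apply Theorem 2 to the remaining $q=n(1-o(1))$. Set $\tilde f:=f_0+q^{-1/2}h_Z$. We may assume that $\int\psi=0$, and then $\sigma^2\ge c_0\|\psi\|^2$.

Given an accurate pilot, the distribution of $\sqrt q\int\psi(\tilde f-f)$ is within $Cn^{-c}$ of a normal one. The mean of this normal distribution is $O(\sqrt q\,N_J^{-\beta}\|\psi\|)=o(\sigma)$. By (3.2), its variance is
$$\sup_{0\ne h\in\mathcal V_J}\Big(\int\psi h\Big)^2\Big/B(h,h)\le(1+o(1))\sigma^2.$$
This proves the corollary. ∎
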